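# Counting the Basins of Deep Neural Networks Modulo Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs of linear mode connectivity up to permutation rely on a model for the weights, typically independence between neurons. We ask what remains true without such a model. We show that *all* multilayer perceptrons of width $m$ with spectrally bounded layers are covered, up to permutation, by polynomially many convex sets on which the network function is almost constant. For bounded activations, the number of sets is bounded independently of $m$. For ReLU, polynomial growth is unavoidable, even among networks that compute exactly the same function. At accuracy $\varepsilon$ in input dimension $d$, the degree of the polynomial is $\varepsilon^{-\Theta(d)}$ with one hidden layer and $\exp(\varepsilon^{-\Theta(d)})$ with any larger fixed number. As a consequence, independent runs of a training algorithm with bounded weights fall in a single basin once its Lipschitz constant in the random seed is $o(1/\sqrt{\log m})$. This threshold is sharp.

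## 1 INTRODUCTION AND RELATED WORK

The loss of a neural network is not convex, yet solutions found by independent runs are often joined by paths of low loss (Garipov et al., 2018; Draxler et al., 2018). Whether these paths can be straight determines whether models can be merged by averaging their weights.

**Linear mode connectivity up to permutation.** Two networks are linearly mode connected (LMC) when the loss has no barrier on the segment between them (Frankle et al., 2020). Entezari et al. (2022) conjectured that SGD solutions are LMC after their neurons are reordered, and Ainsworth et al. (2023) found such reorderings for wide networks. Sharma et al. (2024) study a stronger property, in which one permutation per network connects a whole family at once.

**Prior theoretical explanations.** Our starting point is Ferbach et al. (2024). Using Wasserstein convergence of empirical measures, they prove LMC for two-layer networks trained in the mean field regime. They also treat deep networks with independent neurons, at widths given by a tower of exponentials whose height grows with the depth. They leave the weakening of independence as an open direction. Zhan et al. (2025) obtain a dimension-free rate for two-layer teacher–student networks, assuming a uniform distribution on the minima. Bürgin et al. (2026) obtain connectivity when fixed weight components make the neurons identifiable.

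Other works are deterministic. Lanzillotta and Hofmann (2026) construct, around a given network, large convex sets on which the function is nearly constant. The preprint arXiv:2612.36301 exhibits a shallow regression problem whose local minima have $2^{m-1}$ components modulo permutation, with no claim of a barrier between them.

**The question.** Suppose that we drop independence altogether and keep only a bound on the norm of each layer. Two networks then need not be connected. *How many networks can be pairwise disconnected?*

A count of parameters suggests $e^{\Theta(m^2)}$, since permutations save only a factor $e^{O(m\log m)}$. The answer is polynomial in $m$. We know of no earlier bound of this kind.

**Contributions.**

- In Section 3, we cover all bounded networks by $m^\kappa$ convex basins modulo permutation, and by $e^\kappa$ basins when the activation is bounded. The exponent $\kappa$ does not depend on $m$.
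- In Section 4, we construct polynomially many pairwise disconnected ReLU networks with the same function. This shows that a second hidden layer adds one exponential to $\kappa$, while further layers add none.
- In Section 5, we deduce that stability of training can replace independence of neurons as a sufficient condition for LMC. We determine the exact order of stability needed.

## 2 PRELIMINARIES AND NOTATIONS

**Notations.** A network $A=(W_A^1,\dots,W_A^{L+1})$ has input $x\in\mathbb R^d$, $L$ hidden layers of width $m$, and a scalar output:
$$\phi_A^0=x,\qquad z_A^\ell=W_A^\ell\phi_A^{\ell-1},\qquad \phi_A^\ell=\sigma(z_A^\ell)\ \ (\ell\le L),\qquad f_A=\phi_A^{L+1}=z_A^{L+1}.$$
Given permutations $\Pi=(\Pi_1,\dots,\Pi_L)$, the network $\Pi A$ has weights $\Pi_\ell W_A^\ell\Pi_{\ell-1}^T$, where $\Pi_0$ and $\Pi_{L+1}$ are identities. Its pre-activations are $\Pi_\ell z_A^\ell$.

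The norm $|\cdot|$ is Euclidean on inputs and outputs. On hidden layers we set $|v|^2=\frac1m\sum_i v_i^2$. The corresponding operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. The input has law $P$, and $\|u\|_P^2=\mathbb E_P|u(x)|^2$.

**Assumption 1.** The activation $\sigma$ acts coordinatewise, is $1$-Lipschitz and vanishes at $0$. The law $P$ is supported in the unit ball.

This assumption holds throughout. We fix $R\ge1$ and put
$$\Theta_m=\{A:\ \|W_A^\ell\|\le R\text{ for all }\ell\},\qquad S=R^{L+1}.$$
This is the spectral scaling of feature learning (Yang et al., 2023). It includes the mean field networks $\frac1m\sum_i a_i\sigma(w_i\cdot x)$ whose weights have bounded second moments. For ReLU, homogeneity identifies $\Theta_m$ with the networks whose ordinary spectral norms are at most $R$.

**Definition 2.1.** An *$\varepsilon$-basin* is a convex set $\mathcal C\subset\Theta_m$ such that $\|f_A-f_B\|_P\le\varepsilon$ for all $A,B\in\mathcal C$. A network *falls in* $\mathcal C$ if one of its permuted copies belongs to $\mathcal C$. We write $K_m(\varepsilon)$ for the least number of $\varepsilon$-basins such that every network of $\Theta_m$ falls in one of them.

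The expectation of any $1$-Lipschitz loss varies by at most $\varepsilon$ on a basin. Networks that fall in the same basin are therefore simultaneously LMC, with barrier at most $\varepsilon$ on their whole convex hull.

**Definition 2.2.** Two networks that compute the same function $f_*$ on $\mathbb R^d$ are *$\varepsilon$-disconnected* if
$$\mathbb E_P\big|f_{(A+\Pi B)/2}-f_*\big|>\varepsilon\qquad\text{for every }\Pi .$$
We write $\underline K_m(\varepsilon)$ for the largest size of a pairwise $\varepsilon$-disconnected family in $\Theta_m$.

With labels $y=f_*(x)$, such networks have zero loss, while every midpoint has absolute loss above $\varepsilon$ and squared loss above $\varepsilon^2$. Two of them cannot fall in the same $\varepsilon$-basin, so $\underline K_m(\varepsilon)\le K_m(\varepsilon)$.

## 3 GENERAL STRATEGY FOR COVERING ALL BOUNDED NETWORKS

Fix $\varepsilon\in(0,1]$ and set $\delta=\varepsilon/(8(L+1)S)$. The proofs for this section are in Appendix A.

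### 3.1 A convex set attached to a reference network

Property 1 of Ferbach et al. (2024) compares all networks on a segment with one reference activation map. We borrow this device. For a fixed reference, the requirement that a layer reproduce it is a convex constraint on that layer. A related condition is the commutativity property of Zhou et al. (2023).

A bounded activation is insensitive to a few very large pre-activations. To use this, we define sets $\mathcal N_\ell$ of negligible perturbations. If $|\sigma|\le1$ and $\ell\le L$, let
$$\mathcal N_\ell=\Big\{u\in L^2(P;\mathbb R^m):\ \tfrac1m\textstyle\sum_i\mathbb E_P|u_i|\le\delta^2/2\Big\}.$$
Otherwise let $\mathcal N_\ell=\{0\}$. Write $[u]_\ell$ for the $\|\cdot\|_P$-distance from $u$ to $\mathcal N_\ell$.

**Lemma 3.1.** *For every $A\in\Theta_m$, the set*
$$\mathcal C_A=\big\{B\in\Theta_m:\ [W_B^\ell\phi_A^{\ell-1}-z_A^\ell]_\ell\le3R\delta\ \text{ for }1\le\ell\le L+1\big\}$$
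*is an $\varepsilon$-basin. It contains every $B\in\Theta_m$ such that $[z_B^\ell-z_A^\ell]_\ell\le\delta$ for all $\ell$.*

### 3.2 Counting clouds of neurons

Modulo permutation, the pre-activations of a layer form an unordered cloud of $m$ functions. For clouds in Euclidean space, write $\mathcal W_2^2(y,y')=\min_\pi\frac1m\sum_i\|y_i-y'_{\pi(i)}\|_2^2$.

**Lemma 3.2.** *Let $\rho\in(0,\frac12]$ and $H\ge1$. Consider the clouds $y\in(\mathbb R^q)^m$ with $\frac1m\sum_i\|y_i\|_2^2\le1$ and $\max_i\|y_i\|_2\le H$. They can be partitioned into at most*
$$\exp\big((C_1/\rho)^{q+1}\log(2H)\big)$$
*Borel classes of $\mathcal W_2$-diameter at most $5\rho$, where $C_1$ is an absolute constant.*

Entropy bounds for measures on a compact set are classical (Bolley et al., 2007). What we need here is the logarithmic dependence on $H$, because a single neuron can have size $\sqrt m$.

### 3.3 The number of basins

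**Theorem 3.3.** *There is $C=C(L,R)$ such that for all $m\ge2$ and $\varepsilon\in(0,1]$,*
$$K_m(\varepsilon)\le m^{\kappa},\qquad \kappa=\begin{cases}(C/\varepsilon)^{d+2}&\text{if }L=1,\\ \exp\big((C/\varepsilon)^{d+1}\big)&\text{if }L\ge2.\end{cases}$$
*If $P$ is supported on $n$ points, one may take $\kappa=(C/\varepsilon)^{n+2}$ at any depth. If $|\sigma|\le1$, the bound $m^\kappa$ can be replaced by $e^\kappa$.*

We denote by $\overline K$ the bound given by the theorem, $m^\kappa$ or $e^\kappa$.

**Corollary 3.4.** *Draw networks independently from an arbitrary distribution on $\Theta_m$. Two draws fall in a common $\varepsilon$-basin with probability at least $1/\overline K$. The $r$-th draw shares an $\varepsilon$-basin with an earlier draw with probability at least $1-\overline K/r$.*

**Discussion.** For tanh networks, a number of runs independent of the width always contains a connected pair, whatever optimizer produced the bounded weights. Closeness of weights cannot explain this. For $L\ge2$, a volume argument shows that covering $\Theta_m$ by operator-norm balls of radius $R/2$ takes at least $2^{m^2}/(m!)^2$ balls, even modulo permutation.

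## 4 TIGHTNESS OF THE BOUND FOR RELU NETWORKS

**Theorem 4.1.** *Let $\sigma$ be the ReLU. In each of the following cases, $\underline K_m(\varepsilon)\ge m^{\kappa'}$ for all sufficiently large $m$.*

*(a) $L\ge1$, $d\ge2$, $P$ is uniform on the unit sphere, $\varepsilon\le\varepsilon_0(d)$, and $\kappa'=c_d\,\varepsilon^{-(d-1)/2}$.*

*(b) $L\ge2$, with $d$, $P$ and $\varepsilon$ as in (a), and $\kappa'=\exp\big(c_d\,\varepsilon^{-(d-1)/3}\big)$.*

*(c) $L\ge1$, $d\ge d_0$, $P$ is any law on the unit sphere with $\mathbb E_P[xx^T]=I/d$, $\varepsilon=1/2000$, and $\kappa'=e^{cd}$.*

*The positive constants $c_d$ and $\varepsilon_0(d)$ depend only on $d$, and $c$ and $d_0$ are absolute.*

**Discussion.** The proof is in Appendix B. For spherical data and small $\varepsilon$, Theorems 3.3 and 4.1 show that the lower and upper limits of $\log K_m(\varepsilon)/\log m$ are both
$$\varepsilon^{-\Theta(d)}\quad\text{if }L=1,\qquad\qquad \exp\big(\varepsilon^{-\Theta(d)}\big)\quad\text{for every fixed }L\ge2 .$$
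The same holds for $\underline K_m$. Part (c) applies to $n$ orthonormal training points, so the exponential dependence of $\kappa$ on $n$ is also necessary.

The networks are obtained by splitting the neurons of one teacher (Fukumizu and Amari, 2000; Şimşek et al., 2021). The barrier comes from a loss of norm under averaging, in the spirit of the variance collapse of Jordan et al. (2023). For example, let $\alpha$ and $\beta$ be nonnegative Euclidean unit vectors. The networks $\sum_i\alpha_i\sigma(\alpha_ix_1)$ and $\sum_i\beta_i\sigma(\beta_ix_1)$ both compute $\sigma(x_1)$, and their midpoint computes
$$\big(1-\tfrac14\|\alpha-\beta\|_2^2\big)\,\sigma(x_1).\tag{1}$$
Without permutations, a packing of these vectors forces $e^{\Omega(m)}$ basins. With permutations only the sorted vector matters, and it has about $\log m$ scales that can be varied separately. The same logarithm appears in the statistical dimension of the monotone cone (Amelunxen et al., 2014). Each well-separated teacher neuron contributes its own $\log m$ scales.

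## 5 LMC FOR STABLE TRAINING ALGORITHMS

A training algorithm is a measurable map $\mathcal A$ from seeds to networks. The seed contains the initialization, the minibatches and any injected noise.

**Assumption 2.** The seed has law $Q$ on a Polish space $(\Omega,\mathsf d)$. Every $1$-Lipschitz function $h$ is integrable and satisfies $\mathbb E_Q e^{t(h-\mathbb E_Qh)}\le e^{t^2/2}$ for all $t\in\mathbb R$.

A standard Gaussian vector of any dimension satisfies this assumption. Let
$$D(A,B)=\min_\Pi\max_{\ell\le L+1}\|z_A^\ell-z_{\Pi B}^\ell\|_P .$$
We call $\mathcal A$ *$\lambda$-stable on* an event $G$ if $\mathcal A(G)\subset\Theta_m$ and $D(\mathcal A(\omega),\mathcal A(\omega'))\le\lambda\,\mathsf d(\omega,\omega')$ for all $\omega,\omega'\in G$. The proofs for this section are in Appendix C.

### 5.1 A sharp threshold

**Theorem 5.1.** *Under Assumption 2, let $\mathcal A$ be $\lambda$-stable on $G$, with $Q(G)\ge\frac12$. There is a deterministic $\varepsilon$-basin in which $\mathcal A(\omega)$ falls with probability at least*
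$$Q(G)-\exp\Big(-\tfrac12\Big(\tfrac{\delta}{2\lambda}-\sqrt{2\log(2\overline K)}\Big)_+^2\Big).$$
*For fixed $\varepsilon,d,L,R$, this tends to $1$ if $Q(G)\to1$ and $\lambda=o(1/\sqrt{\log m})$. If $|\sigma|\le1$, the condition on $\lambda$ can be weakened to $\lambda=o(1)$.*

**Theorem 5.2.** *Let $\sigma$ be the ReLU, $L\ge1$, and $P$ uniform on the unit sphere. For every $a>0$ there are $\varepsilon>0$ and algorithms with a standard Gaussian seed that are $(a/\sqrt{\log m})$-stable everywhere and whose outputs all compute $\sigma(x_1)$, such that two independent runs are $\varepsilon$-disconnected with probability tending to $1$ as $m\to\infty$.*

**Discussion.** At Gaussian initialization, $\lambda$ is of order $m^{-1/2}$. A bounded algorithm can therefore fail to reach a single basin only if it amplifies some perturbation by a factor of order at least $\sqrt{m/\log m}$.

Frankle et al. (2020) and Kwok et al. (2025) study empirically how perturbations separate runs that start together. Theorem 5.1 shows that worst-case stability also controls runs that start independently. It needs neither independent neurons nor an infinite-width limit. The principle of combining a small cover with concentration goes back to Gromov and Milman (1983).

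### 5.2 Application to projected stochastic training

Equip the parameters with $\|A\|_F^2=\sum_\ell\|W_A^\ell\|_F^2$, and let $\mathrm{Proj}$ be the projection onto the closed convex set $\Theta_m$. Consider
$$A_{j+1}=\mathrm{Proj}\big(A_j-\eta\,\Psi(A_j;\zeta_j)\big),\tag{2}$$
where the $\zeta_j$ are independent minibatches from a finite training set.

**Corollary 5.3.** *Suppose that each $\Psi(\cdot\,;\zeta)$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $\Theta_m$. Suppose also that $A_0\in\Theta_m$ is a $\Lambda m^{-1/2}$-Lipschitz function of a standard Gaussian vector independent of the minibatches. After any fixed number of steps not exceeding $T/\eta$, Theorem 5.1 applies with $Q(G)=1$ and*
$$\lambda=(L+1)S\Lambda e^{\Lambda T}\sqrt{1/m+\eta T}.$$

**Remark.** The hypotheses hold with $\Lambda$ independent of $m$ for deep tanh networks trained by SGD with clipped backward signals. They still hold after a smoothed orthogonalization of each update, as in Muon-type optimizers, which couples all the neurons of a layer. Both facts are checked in Appendix C.3.

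## 6 DISCUSSION

A bound on the layer norms alone forces the number of basins modulo permutation to be at most polynomial in the width. Randomness is then needed only to select one basin, and concentration of the seed does so for stable algorithms.

The results have limits. The exponents are far too large to describe practical widths, and Theorem 4.1 shows that this is inherent in a worst-case count. The constants in $\Theta(d)$ remain open. The lower bounds concern permutations only, without ReLU rescalings. The class $\Theta_m$ excludes readouts with independent entries of variance $1/m$. Finally, we do not prove stability for SGD without clipping and projection.

## References

- Ainsworth, Hayase, Srinivasa (2023). Git Re-Basin: merging models modulo permutation symmetries. ICLR.
- Amelunxen, Lotz, McCoy, Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*.
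- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Bolley, Guillin, Villani (2007). Quantitative concentration inequalities for empirical measures on non-compact spaces. *PTRF*.
- Bürgin, Herbst, Lin, Jegelka (2026). Beyond structural symmetries: linear mode connectivity via neuron identifiability. arXiv:2606.04754.
- Draxler, Veschgini, Salmhofer, Hamprecht (2018). Essentially no barriers in neural network energy landscape. ICML.
- Entezari, Sedghi, Saukh, Neyshabur (2022). The role of permutation invariance in linear mode connectivity of neural networks. ICLR.
- Ferbach, Goujaud, Gidel, Dieuleveut (2024). Proving linear mode connectivity of neural networks via optimal transport. AISTATS. arXiv:2310.19103.
- Frankle, Dziugaite, Roy, Carbin (2020). Linear mode connectivity and the lottery ticket hypothesis. ICML.
- Fukumizu, Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*.
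- Garipov, Izmailov, Podoprikhin, Vetrov, Wilson (2018). Loss surfaces, mode connectivity, and fast ensembling of DNNs. NeurIPS.
- Gromov, Milman (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- Jordan, Sedghi, Saukh, Entezari, Neyshabur (2023). REPAIR: renormalizing permuted activations for interpolation repair. ICLR.
- Kwok, Altıntaş, Raffel, Rolnick (2025). The butterfly effect: neural network training trajectories are highly sensitive to initial conditions. ICML.
- Lanzillotta, Hofmann (2026). Flat oceans: vast convex invariance at the end of training. arXiv:2611.35280.
- *Local attraction to every effective width in shallow ReLU regression* (2026). arXiv:2612.36301.
- Sharma, Kwok, Denton, Roy, Rolnick, Dziugaite (2024). Simultaneous linear connectivity of neural networks modulo permutation. arXiv:2404.06498.
- Şimşek et al. (2021). Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML.
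- Yang, Simon, Bernstein (2023). A spectral condition for feature learning. arXiv:2310.17813.
- Zhan, Li, Wu (2025). Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001.
- Zhou, Yang, Yang, Yan, Hu (2023). Going beyond linear mode connectivity: the layerwise linear feature connectivity. arXiv:2307.08286.

## A PROOFS OF THE UPPER BOUND

### A.1 Proof of Lemma 3.1

Since $\mathcal N_\ell$ is convex, $[\cdot]_\ell$ is convex and $1$-Lipschitz. Hence $\mathcal C_A$ is convex.

If $|\sigma|\le1$, then $|\sigma(a+b)-\sigma(a)|^2\le2|b|$. So in all cases, adding an element of $\mathcal N_\ell$ to a pre-activation changes the activation by at most $\delta$ in $\|\cdot\|_P$. For $B\in\Theta_m$, put $e_\ell=\|\phi_B^\ell-\phi_A^\ell\|_P$. Then $e_0=0$ and
$$e_\ell\le[z_B^\ell-z_A^\ell]_\ell+\delta,\qquad \|z_B^\ell-W_B^\ell\phi_A^{\ell-1}\|_P\le Re_{\ell-1}.$$

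If $[z_B^\ell-z_A^\ell]_\ell\le\delta$ for all $\ell$, then $e_\ell\le2\delta$. It follows that $[W_B^\ell\phi_A^{\ell-1}-z_A^\ell]_\ell\le\delta+2R\delta\le 3R\delta$, so $B\in\mathcal C_A$.

For any $B\in\mathcal C_A$, the same two inequalities give $e_\ell\le Re_{\ell-1}+4R\delta$. Hence $e_\ell\le4\ell R^\ell\delta\le\varepsilon/2$. The case $\ell=L+1$ and the triangle inequality show that $\mathcal C_A$ is an $\varepsilon$-basin. ∎

### A.2 Proof of Lemma 3.2

*Rounding.* Round the points of norm at most $\rho$ to $0$. The others lie in the shells $2^{j-1}\rho<\|y\|_2\le2^j\rho$, for $1\le j\le J=\lceil\log_2(H/\rho)\rceil$. The $j$-th shell has a $2^{j-1}\rho^2$-net with at most $(5/\rho)^q$ points. Round to these nets, whose union $V$ has size $M\le J(5/\rho)^q$.

The rounded point $\hat y$ satisfies $\|\hat y-y\|_2\le\rho\max(1,\|y\|_2)$ and $\|\hat y\|_2\le2\|y\|_2$. In particular, rounding moves a cloud by at most $\sqrt2\rho$ in $\mathcal W_2$.

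*Classes.* For $v\in V$ let
$$p_v=\|v\|_2^2\cdot\#\{i:\hat y_i=v\}/m,$$
so that $\sum_vp_v\le4$. The class of a cloud is the integer vector $(\lfloor Mp_v/\rho^2\rfloor)_{v\in V}$. Its entries are nonnegative and sum to at most $4M/\rho^2$. The number of classes is therefore at most
$$\binom{M+\lfloor4M/\rho^2\rfloor}{M}\le(14/\rho^2)^M .$$
Since $J\le2\log_2(2H)\log_2(1/\rho)$ and $\log^2(1/\rho)=O(1/\rho)$, this gives the stated bound.

*Diameter.* Two clouds in one class satisfy $\sum_v|p_v-p'_v|\le\rho^2$. Match as many equal rounded points as possible, and match the rest arbitrarily. By $\|a-b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$, the mean squared cost is at most $2\sum_v|p_v-p_v'|\le2\rho^2$. Adding the two rounding errors gives $\mathcal W_2\le3\sqrt2\rho\le5\rho$. ∎

### A.3 Proof of Theorem 3.3 and Corollary 3.4

We prove a stronger statement, which is also used in Appendix C.

**Proposition A.1.** *There is a partition of $\Theta_m$ into at most $\overline K$ Borel classes, with one $\varepsilon$-basin for each class, such that every $B\in\Theta_m$ within $D$-distance $\delta/2$ of a member of a class falls in the basin of that class.*

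*Proof.* Let $\rho=\delta/(14S)$. Partition the support of $P$ into $n\le(5/\rho)^d$ Borel sets of diameter at most $\rho$. If the support is finite, we may use its points instead. Let $\mathcal H\subset L^2(P)$ be the space of functions that are constant on these sets. Let $\mathsf E$ be the orthogonal projection onto $\mathcal H$, applied coordinatewise.

For $A\in\Theta_m$, each $z_A^\ell$ is $S$-Lipschitz in $x$ and vanishes at $0$. Hence
$$\|z_A^\ell\|_P\le S,\qquad\|z_A^\ell-\mathsf Ez_A^\ell\|_P\le S\rho.\tag{3}$$
For $\ell=1$, (3) also holds with $\mathcal H$ replaced by the space of linear functions, which has dimension at most $d$.

To a hidden layer we attach the cloud $y_i=\mathsf Ez^\ell_{A,i}/S$. It satisfies $\frac1m\sum_i\|y_i\|_P^2\le1$, so Lemma 3.2 applies with $H=\sqrt m$.

If $|\sigma|\le1$, we instead take $H=4S/\delta^2$ and replace by $0$ every $y_i$ of norm above $H$. The discarded part $u$ of $\mathsf Ez_A^\ell$ satisfies $\frac1m\sum_i\mathbb E_P|u_i|\le S/H=\delta^2/4$. The difference of two discarded parts thus belongs to $\mathcal N_\ell$.

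For the output, partition the unit ball of $\mathcal H$ into at most $(3/\rho)^n$ Borel cells of diameter at most $2\rho$.

Put two networks in the same class if their clouds share a class of Lemma 3.2 at every hidden layer and their functions $\mathsf Ef/S$ share a cell. The logarithm of the number of classes is at most
$$L\,(C_1/\rho)^{q+1}\log(2H)+n\log(3/\rho).$$
Here $q=n$ is always allowed, and $q=d$ is allowed if $L=1$. Moreover $\log(2H)\le2\log m$ in the general case, and $\log(2H)\le C(L,R)/\varepsilon$ if $|\sigma|\le1$. This gives all the bounds of Theorem 3.3.

Choose one network $A$ in each class, and let $B'$ belong to the same class. Take each $\Pi_\ell$ to be an optimal matching of their clouds at layer $\ell$. These choices do not interact, because $z^\ell_{\Pi B'}=\Pi_\ell z^\ell_{B'}$. By (3) and Lemma 3.2,
$$[z^\ell_{\Pi B'}-z_A^\ell]_\ell\le2S\rho+5S\rho=\delta/2$$
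for $\ell\le L$. The same bound holds for $\ell=L+1$ by the choice of cells.

If $D(B,B')\le\delta/2$, some permuted copy of $B$ has all its pre-activations within $\delta/2$ of those of $\Pi B'$. By Lemma 3.1, this copy lies in $\mathcal C_A$. ∎

Theorem 3.3 follows by taking $B=B'$. For Corollary 3.4, the squared probabilities of the classes sum to at least $1/\overline K$. Among $r$ draws, at most $\overline K$ are alone in their class, so the second claim follows by exchangeability. ∎

## B PROOFS OF THE LOWER BOUND

In this appendix $\sigma$ is the ReLU. Multiplying $W^1$ by $m^{-1/2}$ and $W^{L+1}$ by $m^{1/2}$ preserves the function and commutes with permutations and averaging. After this change of coordinates, **all norms are the ordinary Euclidean, spectral and Frobenius norms**.

It suffices to construct networks with spectral norms at most $1$ and a common function $f_*$, such that the *deficit*
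$$\mathbb E_Pf_*-\mathbb E_Pf_{(A+\Pi B)/2}$$
exceeds $\varepsilon$ for all distinct $A,B$ and all $\Pi$.

### B.1 Technical lemmas

**Lemma B.1 (Adding layers).** *A family as above with nonnegative output weights can be extended to any larger depth without decreasing its minimal deficit.*

*Proof.* Feed the former output to one neuron of the first new layer. Pass it on through one neuron per layer with weight $1$, and set all other new weights to $0$. The function and the norm bounds are preserved.

At any permuted midpoint, the activations of the first new layer are nonnegative and sum to the output of the original midpoint. Each later matrix has nonnegative entries with total $1$, so it cannot increase this sum. ∎

Let $F(z)=\mathbb E_P\sigma(z)$ for $z\in L^2(P)$. This functional is subadditive, positively homogeneous and $1$-Lipschitz. For $\gamma\in(0,1]$, we call $z_1,\dots,z_N$ *$\gamma$-separated at level $\tau$* if
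$$F(z_s)=\tau\quad\text{for all }s,\qquad F(z_s+z_r)\le(2-\gamma)\tau\quad\text{for }s\ne r .$$
A *splitting* of width $m'$ assigns to each $i\le m'$ a type $s_i\in\{1,\dots,N\}$ and an amplitude $\alpha_i\ge0$, with $\sum_{i:s_i=s}\alpha_i^2=1/N$ for every $s$. All splittings give the same function:
$$\sum_i\alpha_i\,\sigma(\alpha_iz_{s_i})=\frac1N\sum_s\sigma(z_s).$$

**Lemma B.2 (Splitting).** *Let $z_1,\dots,z_N$ be $\gamma$-separated at level $\tau$, and suppose $J=\lfloor\log_{16}(m'/N)\rfloor\ge1$. There are at least $e^{NJ/8}$ splittings of width $m'$ such that any two distinct ones, $(\alpha,s)$ and $(\beta,r)$, satisfy the following for every ordering of their neurons:*
$$\sum_i\frac{\alpha_i+\beta_i}2\,F\Big(\frac{\alpha_iz_{s_i}+\beta_iz_{r_i}}2\Big)\le\Big(1-\frac\gamma{64}\Big)\tau .$$

*Proof.* By the Gilbert–Varshamov bound, there are at least $e^{NJ/8}$ binary words $(b_{sj})_{s\le N,\,0\le j<J}$ with pairwise Hamming distances at least $NJ/4$.

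Given a word and a position $(s,j)$, put $k=2j+b_{sj}$ and create $4^k$ neurons of type $s$ and amplitude $2^{-k}(NJ)^{-1/2}$. Their squared amplitudes sum to $1/(NJ)$. In total this uses at most $N16^J\le m'$ neurons. The remaining neurons get amplitude $0$.

Subadditivity gives $F(\alpha z_s+\beta z_r)\le\tau\big(\alpha+\beta-\gamma\min(\alpha,\beta)\mathbf 1_{s\ne r}\big)$. The $i$-th term of the sum is therefore at most
$$\tau\Big(\frac{\alpha_i^2+\beta_i^2}2-\Delta_i\Big),\qquad \Delta_i=\frac{(\alpha_i-\beta_i)^2+\gamma\alpha_i\beta_i\mathbf 1_{s_i\ne r_i}}4\ge0 .$$

Suppose that neuron $i$ of the first splitting comes from a position where the two words differ. The second splitting then has no neuron with the same type and amplitude. Ratios of nonzero amplitudes are powers of $2$. So either $|\alpha_i-\beta_i|\ge\alpha_i/2$, or $\alpha_i=\beta_i$ and $s_i\ne r_i$. In both cases $\Delta_i\ge\gamma\alpha_i^2/16$.

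The squared amplitudes of these neurons sum to at least $1/4$, so $\sum_i\Delta_i\ge\gamma/64$. ∎

For fixed $N$ and $m'\in\{m-1,m\}$, we have $e^{NJ/8}\ge m^{N/23}$ for large $m$, because $8\log16<23$.

**Lemma B.3 (Many separated neurons).** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, and let $\psi\in L^2(P;\mathbb R^n)$ satisfy $|\psi|=1$ almost surely and $\mathbb E_P[\psi\psi^T]=I/n$. For every $\tilde\psi$ sufficiently close to $\psi$ in $L^2(P)$, there are $N=\lceil e^{cn}\rceil$ vectors $\xi_s$ such that $\frac1N\sum_s\xi_s\xi_s^T\preceq I$ and the functions $\xi_s\cdot\tilde\psi$ are $\frac14$-separated at level $\frac16$.*

*Proof.* The function $\Phi(g)=F(g\cdot\psi)$ is $n^{-1/2}$-Lipschitz. Its mean under the standard Gaussian law is $\mu=(2\pi)^{-1/2}$.

Draw independent standard Gaussian vectors $g_1,\dots,g_N$. By Gaussian concentration, with probability at least $1-2N^2e^{-n\mu^2/800}$, the function $\Phi$ takes values in $(0.95\mu,1.05\mu)$ at all the vectors $g_s$ and $(g_s+g_r)/\sqrt2$ with $s\ne r$.

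The matrix with rows $g_s$ has norm at most $\sqrt N+\sqrt n+2$ with probability at least $1-e^{-2}$. For small $c$ and large $n_0$, we can therefore fix a realization of the first event for which also $\frac1N\sum_sg_sg_s^T\preceq4I$.

The finitely many strict inequalities persist for $\tilde\Phi(g)=F(g\cdot\tilde\psi)$ when $\tilde\psi$ is close to $\psi$. Let $a_s=\tilde\Phi(g_s)>1/3$ and $\xi_s=g_s/(6a_s)$. This gives the matrix bound and $\tilde\Phi(\xi_s)=1/6$. If $s\ne r$ and $a_s\ge a_r$, subadditivity yields
$$6\,\tilde\Phi(\xi_s+\xi_r)\le\frac{\tilde\Phi(g_s+g_r)}{a_s}+1-\frac{a_r}{a_s}\le\sqrt2\,\frac{1.05}{0.95}+1-\frac{0.95}{1.05}<\frac74 .\qquad∎$$

### B.2 Proof of Theorem 4.1 (a) and (c)

By Lemma B.1 we may take $L=1$.

For (a), let $\nu=\mathbb E_P\sigma(x_1)>0$. Rotation invariance gives $F(w\cdot x)=\nu|w|$. Set $\rho^2=512\varepsilon/\nu$, which is at most $1$ for small $\varepsilon$. Choose $N\ge c_d\rho^{-(d-1)}$ unit vectors $\xi_s$ at mutual distances at least $\rho$.

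Since $|\xi_s+\xi_r|\le2-\rho^2/4$, the functions $\xi_s\cdot x$ are $\rho^2/4$-separated at level $\nu$. For each splitting of Lemma B.2, give neuron $i$ the incoming weights $\alpha_i\xi_{s_i}$ and the outgoing weight $\alpha_i$. Both layers have Frobenius norm $1$, and the deficit is at least $\nu\rho^2/256=2\varepsilon$.

For (c), use the same construction with the vectors of Lemma B.3 for $\psi=\tilde\psi=x$. Then $(W^1)^TW^1=\frac1N\sum_s\xi_s\xi_s^T\preceq I$, and the deficit is at least $1/1536$. ∎

### B.3 Proof of Theorem 4.1 (b)

By Lemma B.1 we may take $L=2$. Constants in this proof depend only on $d$.

We split the neurons of the second layer. The difficulty is that a mismatch in the first layer could compensate the resulting deficit. We prevent this with one extra neuron, which penalizes such a mismatch.

**Step 1: separated neurons in the second layer.** Let $k$ be a large integer. Let $Y_1,\dots,Y_n$ be the union of orthonormal bases of the spherical harmonics of even degrees between $2$ and $k$. Then $n\asymp k^{d-1}$. By the addition theorem, $\psi=(Y_j)_j/\sqrt n$ satisfies the hypotheses of Lemma B.3.

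The Funk–Hecke coefficient of the ReLU in even degree $l\ge2$ is nonzero and of order $l^{-(d+2)/2}$ (Bach, 2017, Appendix D). Thus
$$\mathbb E_{u\sim P}\big[Y_j(u)\,\sigma(u\cdot x)\big]=\mu_jY_j(x),\qquad|\mu_j|\ge c\,k^{-(d+2)/2}.$$
Draw $u_1,\dots,u_p$ independently from $P$. Let $U$ have rows $u_i/\sqrt p$, and put
$$h=\sigma(Ux),\qquad V_{ji}=\frac{Y_j(u_i)}{\mu_j\sqrt{np}}.$$
As $p\to\infty$, the law of large numbers gives $Vh\to\psi$ in $L^2(P)$ and $VV^T\to\mathrm{Diag}\big(1/(n\mu_j^2)\big)$.

Fix $p$ and a realization such that Lemma B.3 applies to $\tilde\psi=Vh$ and $\|V\|\le Ck^{3/2}$. These choices do not depend on $m$. Put $\tau=1/(6Ck^{3/2})$ and $v_s=6\tau V^T\xi_s$. Then $\frac1N\sum_sv_sv_s^T\preceq I$, and the $N\ge e^{cn}$ functions $z_s=v_s\cdot h$ are $\frac14$-separated at level $\tau$.

**Step 2: the networks.** Pad $U$ and the $v_s$ with zeros to width $m$, and take $W^1=U$. Let $w$ be the vector of row norms of $U$, so that $|w|=\|U\|_F=1$. Set $\chi=(\nu\tau/256)^{1/2}$.

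The second layer contains a *guard* neuron with incoming weights $w$ and outgoing weight $1$. For each splitting of width $m-1$ from Lemma B.2, the other neurons have incoming weights $\chi\alpha_iv_{s_i}$ and outgoing weights $\chi\alpha_i$. All these networks compute
$$f_*=w\cdot h+\frac{\chi^2}N\sum_s\sigma(z_s),\qquad\mathbb E_Pf_*=\nu+\chi^2\tau .$$
The matrix with rows $\alpha_iv_{s_i}$ has norm at most $1$, so $\|W^2\|,\|W^3\|\le2$. We will halve both layers at the end, which divides every deficit by $4$.

**Step 3: the first layer of a midpoint.** Take two distinct networks and permute the second arbitrarily. Let $U',w',h'$ be its versions of $U,w,h$. Put
$$\bar U=\tfrac12(U+U'),\qquad\bar w=\tfrac12(w+w'),\qquad\bar h=\sigma(\bar Ux),\qquad\Delta=\|U-U'\|_F .$$
On the sphere, $|\bar h|\le1$, and $|\bar h-h|$ and $|\bar h-h'|$ are at most $\Delta/2$. Since $\|\bar U\|_F^2=1-\Delta^2/4$,
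$$\mathbb E_P[\bar w\cdot\bar h]=\nu\sum_i\bar w_i|\bar U_{i:}|\le\frac\nu2\big(|\bar w|^2+\|\bar U\|_F^2\big)\le\nu\Big(1-\frac{\Delta^2}8\Big).\tag{4}$$

**Step 4: the guards are not matched with each other.** If $\chi$ were $0$, the midpoint would compute $\frac12\bar w\cdot\bar h$, whose mean is at most $\nu/2$ by (4). Its last two layers would have norm at most $1$.

Restoring $\chi$ perturbs each of these layers by at most $\chi$ in norm. This changes the output by at most $2\chi+\chi^2$. The deficit is therefore at least $\nu/4$ when $k$ is large.

**Step 5: the guards are matched with each other.** The guard of the midpoint contributes $\bar w\cdot\bar h$. The other neurons have pre-activations $\frac\chi2(X+X')\bar h$, where $\|X\|,\|X'\|\le1$, $Xh=(\alpha_iz_{s_i})_i$ and $X'h'=(\beta_iz_{r_i})_i$.

This vector is within $\chi\Delta/2$ of $\frac\chi2(Xh+X'h')$, and the outgoing weights have norm at most $\chi$. By Lemma B.2, the mean contribution of these neurons is at most $\chi^2\tau(1-\frac1{256})+\chi^2\Delta/2$. Together with (4), this bounds the deficit below by
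$$\frac{\nu\Delta^2}8-\frac{\chi^2\Delta}2+\frac{\chi^2\tau}{256}\ \ge\ \frac{\chi^2\tau}{256}-\frac{\chi^4}{2\nu}\ =\ \frac\nu2\Big(\frac\tau{256}\Big)^2 .$$

In both cases the deficit is at least $ck^{-3}$, also after halving the last two layers. For small $\varepsilon$, choose $k\asymp\varepsilon^{-1/3}$ so that this exceeds $\varepsilon$. For large $m$ we obtain at least $m^{N/23}$ networks, where $N/23\ge\exp(c_d\,\varepsilon^{-(d-1)/3})$. ∎

## C PROOFS FOR STABLE TRAINING ALGORITHMS

### C.1 Proof of Theorem 5.1

Some class of Proposition A.1 has a preimage $E$ in $G$ with $Q(E)\ge1/(2\overline K)$. The function $h=\mathsf d(\cdot,E)$ is $1$-Lipschitz and vanishes on $E$. Assumption 2 and Chernoff's bound give $Q(E)\le e^{-(\mathbb E_Qh)^2/2}$. Hence $\mathbb E_Qh\le\sqrt{2\log(2\overline K)}$.

Chernoff's bound on the upper tail then gives
$$Q\Big(h\ge\frac\delta{2\lambda}\Big)\le\exp\Big(-\frac12\Big(\frac\delta{2\lambda}-\sqrt{2\log(2\overline K)}\Big)_+^2\Big).$$
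If $\omega\in G$ and $h(\omega)<\delta/(2\lambda)$, stability puts $\mathcal A(\omega)$ within $D$-distance $\delta/2$ of a member of the class. By Proposition A.1, it falls in the basin of that class. ∎

### C.2 Proof of Theorem 5.2

We use the coordinates of Appendix B. Let $m\ge4$, $J=\lfloor\log_4m\rfloor$ and $t=\min(a,1)/10$. For a standard Gaussian seed $g=(g_0,\dots,g_{J-1})$, put
$$b_j=1+t\tanh g_j,\qquad u=b/|b| .$$
Let $\alpha\in\mathbb R^m$ consist of $4^j$ entries equal to $2^{-j}u_j$, for $j=0,\dots,J-1$ in this order, followed by zeros. It is a nonnegative unit vector. It is nonincreasing because $b_j\in[0.9,1.1]$.

The algorithm returns $\sum_i\alpha_i\sigma(\alpha_ix_1)$, extended to depth $L$ as in Lemma B.1.

*Stability.* Only the first-layer pre-activations depend on the seed, so $D\le|\alpha-\alpha'|=|u-u'|$. Since $|b|,|b'|\ge0.9\sqrt J$,
$$D\le\frac{t\,|g-g'|}{0.9\sqrt J}\le\frac{a\,|g-g'|}{\sqrt{\log m}} .$$

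*Disconnection.* By the rearrangement inequality, $\min_{\Pi_1}|\alpha-\Pi_1\alpha'|=|u-u'|$. By (1) and Lemma B.1, the deficit is at least $\nu|u-u'|^2/4$ for all permutations. For independent seeds, the law of large numbers gives
$$|u-u'|^2\to\frac{2t^2v}{1+t^2v}>0\quad\text{in probability},\qquad v=\mathbb E\tanh^2g_0 .$$
Any $\varepsilon$ smaller than $\nu/4$ times this limit works. ∎

### C.3 Proof of Corollary 5.3 and examples

The seed is $(g,(\zeta_j)_j)$. Give it the distance
$$\mathsf d=\frac{m^{-1/2}\|g-g'\|_2+2\eta\,\#\{j:\zeta_j\ne\zeta_j'\}}{\sqrt{1/m+\eta T}} .$$
For a $1$-Lipschitz function, apply the bounded differences inequality conditionally on $g$, and then Gaussian concentration to the conditional mean. The two variance proxies are at most $\eta T/(1/m+\eta T)$ and $(1/m)/(1/m+\eta T)$. They sum to $1$, so Assumption 2 holds.

The projection in (2) is $1$-Lipschitz, so two runs satisfy
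$$\|A_{j+1}-A'_{j+1}\|_F\le(1+\eta\Lambda)\|A_j-A'_j\|_F+2\eta\Lambda\,\mathbf 1_{\zeta_j\ne\zeta'_j}.$$
Their final distance is therefore at most $\Lambda e^{\Lambda T}\sqrt{1/m+\eta T}\;\mathsf d$. Changing one layer at a time shows that $D(A,B)\le(L+1)S\|A-B\|_F$ on $\Theta_m$. This gives the stated $\lambda$. ∎

**Examples.** For the initialization, take Gaussian entries of variance $1$ in the first layer, $1/m$ in the intermediate layers and $1/m^2$ in the readout, and apply $\mathrm{Proj}$. This map is $m^{-1/2}$-Lipschitz in the standardized entries.

For the update, suppose that $\sigma'$ is Lipschitz and that the derivative $\partial_1\mathcal L$ of the loss is bounded and Lipschitz. Let $\mathrm{clip}$ truncate each coordinate to a fixed bounded interval. For a sample $(x,y)$ with $|x|\le1$, set
$$b^{L+1}=\partial_1\mathcal L(f(x),y),\qquad b^\ell=\sigma'(z^\ell)\odot\mathrm{clip}\big((W^{\ell+1})^*b^{\ell+1}\big),\qquad\Psi^\ell=b^\ell\otimes\phi^{\ell-1}.$$
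Adjoints and tensor products refer to the inner products of Section 2. Without clipping, $\Psi$ is the gradient of the loss for $\|\cdot\|_F$.

By backward induction, each hidden $b^\ell$ is a coordinatewise product of two vectors that have uniformly bounded entries and are Lipschitz on $\Theta_m$. Also $\|b\otimes\phi\|_F=|b|\,|\phi|$. So $\Psi$ and its minibatch averages are bounded and Lipschitz, with constants independent of $m$.

Finally, for $\varepsilon_1>0$, the smoothed orthogonalization $X\mapsto X(X^*X+\varepsilon_1I)^{-1/2}$ applies the odd Lipschitz function $s\mapsto s/\sqrt{s^2+\varepsilon_1}$ to the symmetric dilation of $X$. A scalar Lipschitz function keeps its Lipschitz constant when applied to symmetric matrices with the Hilbert–Schmidt norm. This map also fixes $0$, so composing it with each $\Psi^\ell$ preserves both hypotheses.
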